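\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Rlen}{R^*_{\mathrm{len}}}
\newcommand{\Runi}{R^*_{\mathrm{unif}}}
\allowdisplaybreaks

\title{Secure Summation with a Nonlinear Protected Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vector linear secure aggregation, a server computes a linear function $F$ of $K$ independent uniform inputs and learns nothing more about a second linear function $G$. Yuan and Sun showed that the optimal total key size is $H(G|F)$, that the key can be uniform, and that the messages need be no longer than the inputs. We show that all three conclusions fail for nonlinear $G$ under perfect secrecy, already when $F$ is the sum. Consider a separable function $G=\phi_1(W_1)+\cdots+\phi_K(W_K)$, applied symbol by symbol, over a fixed field and with values in a fixed finite abelian group. If all $\phi_k$ equal one non-affine function, then key rate $\Omega(K)$ is necessary whenever the key is uniform or the messages have the input length $L$. Nevertheless, for large $L$ we achieve key rate $O(\log K)$ for every separable $G$, using a non-uniform key and messages of length $L+O(\log L)$. For the sum of squares in odd characteristic and $K\ge3$, the optimal key rate is exactly $K-1$ with messages of length $L$, is $K/2+O(\log K)$ with a uniform key, and lies between $2$ and $O(\log K)$ without restriction. Separability cannot be dropped, as some field-valued $G$ require key rate $K-1$ in every scheme.
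\end{abstract}

\section{Introduction}
In secure summation, User $k\in\{1,\ldots,K\}$ encodes an input $W_k$ with a key and sends one message to a server, which must recover $W_1+\cdots+W_K$. If everything else about the inputs is to stay hidden, the users need $K-1$ key symbols in total per input symbol \cite{ZS}. Yuan and Sun \cite{YS} asked how much can be saved when only a function $G$ of the inputs must stay hidden. For a linear desired function $F$ and a linear $G$, they found that the optimal total key rate is the conditional rank of $G$ given $F$. This equals $H(G|F)/L$, where $L$ is the input length. Their scheme adds masks derived from a uniform key, so each message has length exactly $L$.

In this work we ask how far this result extends when $F$ is the sum and $G$ is nonlinear. The basic example is $G=W_1^2+\cdots+W_K^2$ over a field of odd order, where the server should learn the first moment of the inputs and nothing more about the second. Here $H(G|F)/L\le1$. However, a scheme with messages of length $L$ turns out to need key rate $K-1$, which is the cost of hiding everything. A scheme with a uniform key needs rate at least $(K-1)/2$, however long its messages are.

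The main result is that these two bounds can be bypassed. With a non-uniform key and $O(\log L)$ extra symbols per message, key rate $O(\log K)$ suffices for large $L$, with zero error and zero leakage. The same holds for every separable function $G=\sum_k\phi_k(W_k)$ over a fixed field with values in a fixed finite abelian group. Thus extra communication of vanishing rate can reduce the key rate exponentially, whereas for linear $G$ no amount of extra communication reduces it at all. We also show that such a saving is impossible for general $G$, even for a single quadratic form.

The difficulty lies in achievability. For a single additive pad, Calmon et al.\ \cite[Section 6.3]{Calmon} observed by Fourier analysis that perfectly hiding one function can be as hard as hiding the whole plaintext, and our bound for messages of length $L$ rests on the same principle. To escape it, each user changes at most one more coordinate of its masked input, and this change \emph{depends on the input}. The server removes the sum of the changes with the help of short syndromes. We start from a mask of rate $O(\log K)$ that leaks slightly, and we tune the distribution of the changes so that they cancel the leakage exactly. We do not know whether the order $\log K$ is optimal; see Section \ref{sec:dis}.

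\section{Problem Statement}
We use the model of \cite{YS} with an arbitrary protected function. Let $\Fq$ have characteristic $p$, let $K\ge2$, and write $[K]=\{1,\ldots,K\}$. The inputs $W_1,\ldots,W_K$ are independent and uniform on $A\triangleq\Fq^L$. The source key $Z$ is independent of the inputs and consists of $L_{Z_\Sigma}$ symbols of $\Fq$. As in \cite{YS}, its distribution is part of the design, and there is no other randomness. Since we count only the total key, every user may be given $Z$. The message $X_k\in\Fq^{L_X}$ of User $k$ is a function of $(W_k,Z)$.

Given a function $g$ on $\Fq^K$, the desired and protected functions are
\begin{equation}
F=W_1+\cdots+W_K,\qquad G=\big(g(W_{1,t},\ldots,W_{K,t})\big)_{t\in[L]}.
\end{equation}
Writing $X=(X_k)_{k\in[K]}$, a scheme must satisfy
\begin{equation}
\mbox{[Correctness]}\quad H(F|X)=0,\qquad\qquad \mbox{[Security]}\quad I(G;X|F)=0.
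\end{equation}
The optimal total key rate $R^*$ is the infimum of $L_{Z_\Sigma}/L$ over all schemes. Let $\Rlen$ be the infimum over schemes with $L_X=L$, and let $\Runi$ be the infimum over schemes in which $Z$ is uniform on its support. All three rates are at most $K-1$ by \cite{ZS}. For linear $g$, all three equal $H(G|F)/L$ in $q$-ary units by \cite{YS}.

Let $\Gamma$ be a finite abelian group. We call $g:\Fq^K\to\Gamma$ \emph{separable} if $g(w)=\sum_k\phi_k(w_k)$ for some $\phi_k:\Fq\to\Gamma$. We call $\phi:\Fq\to\Gamma$ \emph{affine} if $\phi-\phi(0)$ is a homomorphism of additive groups.

\section{Results}
The main result is the following construction.

\begin{theorem}\label{thm:main}
For every $q$ and $\Gamma$ there is a constant $c$ with the following property. For every $K\ge2$, every separable $g:\Fq^K\to\Gamma$, and all $L$ sufficiently large in terms of $K,q,\Gamma$, there is a scheme with
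\begin{equation}
L_X=L+O(\log L),\qquad L_{Z_\Sigma}\le cL\log_2K.
\end{equation}
The constant in $O(\log L)$ depends on $K$. In particular, $R^*\le c\log_2K$.
\end{theorem}

Both the longer messages and the non-uniform key are needed.

\begin{theorem}\label{thm:restricted}
Let $g(w)=\sum_k\phi(w_k)$, where $\phi$ is not affine. There is $c'>0$, depending only on $q$ and $\phi$, such that
\begin{equation}
\Rlen\ge(K-1)\log_q\frac{p}{p-1},\qquad \Runi\ge c'(K-1).
\end{equation}
\end{theorem}

For the sum of squares, we determine the first restricted rate exactly and the second to leading order.

\begin{theorem}\label{thm:squares}
Let $q$ be odd, $K\ge3$, and $g(w)=\sum_kw_k^2\in\Fq$. With $\Delta_K\triangleq177\lceil\log_2K\rceil+191$,
\begin{equation}
\Rlen=K-1,\qquad \frac{K-1}{2}\le\Runi\le\frac K2+\Delta_K,\qquad 2\le R^*\le\Delta_K.
\end{equation}
\end{theorem}

Finally, Theorem \ref{thm:main} does not extend to all field-valued functions.

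\begin{theorem}\label{thm:nonsep}
Let $q$ be arbitrary and $K\ge2$. For $g(w)=\sum_{i\le K/2}w_{2i-1}w_{2i}$, we have $R^*\ge\lfloor K/2\rfloor$. For $g(w)=w_K\cdot\one\big((w_1,\ldots,w_{K-1})\ne0\big)$, we have $R^*=K-1$.
\end{theorem}

The last function differs at only $q-1$ points from the linear function $w_K$, whose key rate is $1$. The upper bounds are proved in Section \ref{sec:ach} and the lower bounds in Section \ref{sec:con}.

\section{Achievability Proof}\label{sec:ach}
We view $e\in A^K$ as a $K\times L$ array with rows $e_k$, and write $\Sigma e=e_1+\cdots+e_K$. Define
\[
C=\{e\in A^K:\Sigma e=0\},\qquad C_J=\{e\in C:e_k=0\mbox{ for all }k\notin J\}.
\]
Let $S\subset A$ be the set of vectors with at most one nonzero coordinate. Fix a nontrivial additive character $\chi$ of $\Fq$. We write $\delta_e$ for the point mass at $e$, $[E]$ for the uniform distribution on a set $E$ of arrays, and $*$ for convolution. The notation $x\lesssim y$ means $x\le L^{O(1)}y$ for large $L$. In this section, implied constants may depend on $K,q,\Gamma$.

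A \emph{rule} consists of a mask $e\in C$ and maps $s_k:A\to S$. It produces the output
\begin{equation}
Y_k=W_k+e_k+s_k(W_k),\qquad k\in[K].
\end{equation}
The \emph{ideal output} is $Y^\circ=W+U+s^\circ$, where $U$ is uniform on $C$, $s^\circ$ has distribution $\nu\triangleq[S^K]$, and $W,U,s^\circ$ are independent. We call a random rule, independent of $W$, \emph{exact} if $(Y,F,G)$ has the same distribution as $(Y^\circ,F,G)$.

\begin{lemma}\label{lem:reduce}
Suppose an exact random rule is a function of a variable $T$ that takes $n$ values. Then there is a scheme with $L_X=L+O(\log L)$ and $L_{Z_\Sigma}\le\log_qn+O(\log L)$. Its key is uniform on its support if $T$ is.
\end{lemma}

\begin{proof}
Choose an $\ell\times L$ matrix $\mathbf H$ whose kernel has no nonzero vector of Hamming weight at most $2K$. A random choice works once $q^\ell>|S|^{2K}$, so we may take $\ell=O(\log L)$. The key consists of $T$ and an independent uniform zero-sum tuple $N_1,\ldots,N_K\in\Fq^\ell$. User $k$ sends
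\[
X_k=\big(Y_k,\ \mathbf Hs_k(W_k)+N_k\big).
\]
The second components add up to $\mathbf Hs$, where $s=\sum_ks_k(W_k)$ has weight at most $K$. The server finds $s$ and outputs $F=\Sigma Y-s$.

Given $(W,T)$, the second components are uniform among the tuples with sum $\mathbf H(\Sigma Y-F)$. Hence $I(G;X|F)=I(G;Y|F)=I(G;Y^\circ|F)$. The last term is zero because $W+U$ is independent of $W$ given $F$.
\end{proof}

It remains to find an exact random rule with few values. Two examples illustrate the ingredients.

\subsection{Example 1: A Correction of Either Sign}
Let $K=2$. Fix nonzero $v_k\in S$ and sets $O_k\subset A$, and let $s_k(w)=v_k\one(w\in O_k)$. If User $k$ picks one of the four maps $0,\ v_k,\ s_k,\ v_k-s_k$ uniformly, then it adds $0$ or $v_k$ with equal probability, whatever its input is. Start from the uniform distribution on the $16$ pairs of maps. Move the probability of $(s_1,0)$ to $(s_1,s_2)$, and that of $(0,s_2)$ to $(0,0)$. On input $w$, the distribution of the added pair changes by
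\[
\tfrac1{16}\,\one(w_1\in O_1)\one(w_2\in O_2)\,(\delta_{v_1}-\delta_0)\otimes(\delta_{v_2}-\delta_0).
\]
The reverse moves give the opposite sign. So small input-dependent corrections of either sign are available, provided that every user whose input is involved carries a factor $\delta_{v_k}-\delta_0$.

\subsection{Example 2: Imitating a Mask}
Let $L=1$, let $g$ be the sum of squares, and put $u(w)=\chi(\lambda g(w))$ for some $\lambda\in\Fq$. A mask $e$ contributes $u(y-e)$ to the conditional mean of $u(W)$ given the output $y$. For any other mask $d$,
\[
u(y-e)=u(y-d)\prod_k\chi\big(\lambda(d_k-e_k)(2y_k-d_k-e_k)\big).
\]
Each factor of the product involves one user. Thus a mask $e$ that the key never produces can be imitated by an available mask $d$ together with local weights. The general proof must supply the differences required by Example 1, treat each $\lambda$ without disturbing the others, and keep the total weight small enough that all probabilities stay nonnegative.

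\subsection{General Achievability Proof}\label{sec:gen}
Suppose first that all $\phi_k$ equal one function $\phi$. We may assume $\phi(0)=0$. Let $\Lambda\subset\Fq\times\Gamma$ be the subgroup generated by the pairs $(x,\phi(x))$. Fix $m\ge2$ such that every element of $\Lambda$ is a sum of exactly $m$ such pairs. This is possible because $(0,0)$ is one of the pairs.

Let $\Gamma_0=\{\gamma:(0,\gamma)\in\Lambda\}$, and call a character $\theta$ of $\Gamma$ \emph{active} if it is nontrivial on $\Gamma_0$. There is $\beta\in(0,1)$ such that
\begin{equation}\label{eq:beta}
\big|\E_{x\in\Fq}\,\theta(\phi(x))\chi(\alpha x)\big|\le\beta\qquad\mbox{for all active $\theta$ and all $\alpha\in\Fq$}.
\end{equation}
Indeed, modulus $1$ would force $\theta(\gamma)\chi(\alpha x)=1$ on the generators of $\Lambda$, hence on $\{0\}\times\Gamma_0$.

For a tuple $\lambda=(\lambda_1,\ldots,\lambda_L)$ of characters of $\Gamma$, let $\wt(\lambda)$ be the number of active entries. For a row $w_k$, an array $w$, and $\alpha\in A$, define
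\[
u_\lambda(w_k)=\prod_t\lambda_t(\phi(w_{k,t})),\qquad u_\lambda(w)=\prod_ku_\lambda(w_k),\qquad u_{\alpha,\lambda}(w)=\chi(\alpha\cdot\Sigma w)\,u_\lambda(w).
\]
Let $\Theta$ contain exactly one extension to $\Gamma$ of each character of $\Gamma_0$, with the trivial character extended trivially. Since $\Lambda/(\{0\}\times\Gamma_0)\cong\Fq$, every character of $\Lambda$ has the form $\chi(\alpha x)\theta(\gamma)$ with $\theta\in\Theta$. Therefore the functions $u_{\alpha,\lambda}$ with $\lambda\in\Theta^L$ span all functions of $(F,G)$. Finally, fix an integer $a\ge m$ with
\begin{equation}\label{eq:a}
|\Theta|\,q^{2m+2}\beta^{a/8}<1.
\end{equation}
None of these choices depends on $K$.

\begin{proposition}\label{prop}
For all large $L$ there is an exact random rule with $\lesssim q^{R_0L}$ values, where
\[
R_0=a\lceil\log_2K\rceil+a+2m+4+2\log_q|\Theta|.
\]
\end{proposition}

We prove the proposition in five steps.

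\subsubsection*{Step 1: The available corrections}
A \emph{kernel} is a complex function $\kappa(y,w)$ on $A^K\times A^K$. It acts on functions by $(\kappa u)(y)=\sum_w\kappa(y,w)u(w)$. We identify a measure $\sigma$ on $A^K$ with the kernel $\sigma(y-w)$, which acts by convolution. Measures are convolved with kernels in the variable $y$. By the spanning property above, a random rule with transition probabilities $P(y,w)$ is exact if
\begin{equation}\label{eq:goal}
Pu_{\alpha,\lambda}=[C]*\nu*u_{\alpha,\lambda}\qquad\mbox{for all }\alpha\in A,\ \lambda\in\Theta^L.
\end{equation}

For $B\subset[K]$ and $v\in S^K$, define the signed measure
\[
\nabla_{B,v}=\bigotimes_{k\in B}(\delta_{v_k}-\delta_0)\otimes\bigotimes_{k\notin B}\delta_0.
\]
We write $\nabla_B$ when $v$ does not matter. Note that $\delta_v=\sum_B\nabla_{B,v}$, and that $\nabla_B*\nabla_I$ has the form $\nabla_{B\cup I}$ when $B$ and $I$ are disjoint. A \emph{cell on $B$ at $e\in C$} is a kernel
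\[
\one(y-w=e)\prod_{k\in B}\one(w_k\in O_k),\qquad O_k\subset A.
\]
An \emph{atom at $e$} is the convolution of such a cell with some $\nabla_B$, for the same nonempty set $B$. Put $\varepsilon=(2|S|)^{-K}$.

\begin{lemma}\label{lem:atom}
If $\kappa$ is an atom at $e$, then each of $\delta_e*\nu$ and $\delta_e*\nu\pm\varepsilon\kappa$ is the transition kernel of a random rule whose probabilities are multiples of $\varepsilon$.
\end{lemma}

\begin{proof}
We may assume $v_k\ne0$ for $k\in B$, as otherwise $\kappa=0$. Give each user a list with two copies of every constant map $A\to S$. For $k\in B$, replace one copy of $0$ and one of $v_k$ by $s_k(w)=v_k\one(w\in O_k)$ and $v_k-s_k$. On every input, a uniform entry of the list still has a uniform value in $S$. So the uniform distribution on the $1/\varepsilon$ tuples of entries, with mask $e$, gives $\delta_e*\nu$.

Since $\one(w\in O_k)(\delta_{v_k}-\delta_0)=\delta_{s_k(w)}-\delta_0$, expanding the product writes $\kappa$ as a sum over $2^{|B|}$ distinct tuples, half with sign $+$ and half with sign $-$. Changing their probabilities by $\pm\varepsilon$ accordingly leaves a probability distribution.
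\end{proof}

\subsubsection*{Step 2: The mask}
\begin{lemma}\label{lem:V}
Fix $\rho\in(0,1]$ and let $n=\lfloor\rho L\rfloor$. For large $L$ there is an $n$-dimensional subspace $V\subset A$ such that
\begin{equation}\label{eq:V}
\big|\E_{e\in E}\,\chi(\zeta\cdot e)u_\lambda(y-e)\big|\le\beta^{n/4}
\end{equation}
for all subspaces $E\supset V$, all $y,\zeta\in A$, and all character tuples $\lambda$ with $\wt(\lambda)\ge n$.
\end{lemma}

\begin{proof}
Let $\mathbf M$ be a uniform $L\times n$ matrix. Fix $y,\zeta,\lambda$, write $h(e)=\chi(\zeta\cdot e)u_\lambda(y-e)$, and let $\Phi=\E_{x\in\Fq^n}h(\mathbf Mx)$. For a constant integer $r$, expand $\E_{\mathbf M}|\Phi|^{2r}$ as an average over $x_1,\ldots,x_{2r}\in\Fq^n$. For each such tuple, the expectation over $\mathbf M$ is a product over its $L$ rows, and each factor has modulus at most $1$.

Let $j$ be the dimension of the space of linear relations among the $x_i$. By Fourier expansion, the factor of row $t$ is a sum, over the $q^j$ relations, of products of $2r$ Fourier coefficients. If $\lambda_t$ is active, \eqref{eq:beta} bounds it by $q^j\beta^{2r}$. Thus the product is at most $\beta^{rn}$ in modulus when $j\le j_0\triangleq r\log_q(1/\beta)$.

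The number $j$ counts the $x_i$ that lie in the span of their predecessors. Each does so with conditional probability at most $q^{2r-n}$, so $\Pr(j>j_0)\le4^rq^{(2r-n)j_0}=O(\beta^{rn})$. Hence $\E|\Phi|^{2r}=O(\beta^{rn})$, and Markov's inequality gives $\Pr(|\Phi|>\beta^{n/4})=O(\beta^{rn/2})$.

Choose $r$ with $q^2|\Gamma|\beta^{r\rho/2}<1$. A union bound over $(y,\zeta,\lambda)$ gives a matrix whose column space satisfies \eqref{eq:V}. The bound holds for every $y$, so it passes to larger subspaces by averaging over cosets. Let $V$ be any $n$-dimensional subspace containing the column space.
\end{proof}

For each power of two $b$ with $a<b<2K$, let $V_b$ be the subspace given by Lemma \ref{lem:V} for $\rho=a/b$.

\begin{lemma}\label{lem:D}
For large $L$ there is a subspace $D\subset C$ of dimension at most $(a+1)L+K+aL\lceil\log_2K\rceil$ such that the following hold for every $B\subset[K]$, with $J=[K]\setminus B$.
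\begin{enumerate}
\item[(i)] If $T\subset[L]$ and $|B||T|\le aL$, then $D+C_J$ and $C$ have the same projection onto the columns in $T$.
\item[(ii)] If $|B|>a$ and $b$ is the least power of two with $b\ge|B|$, then $D+C_J\supset C\cap V_b^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two elements of $C$ that agree on the rows in $B$ differ by an element of $C_J$, and the same is true column by column. So for (i) it suffices that $D$ and $C$ have the same projection onto $B\times T$. This projection of $C$ has dimension at most $aL$. Hence $(a+1)L+K$ random elements of $C$ fail to span it with probability less than $q^{-L-K}$. There are at most $2^{K+L}$ pairs $(B,T)$, so some choice spans a subspace $D_0$ satisfying (i).

For (ii), identify $V_b$ with the extension field of the same size, and choose distinct nonzero $\alpha_1,\ldots,\alpha_K$ in it. Put $b'=\min(b,K-1)$ and
\[
D_b=\Big\{e\in V_b^K:\ \sum_k\alpha_k^je_k=0\ \mbox{ for }0\le j<K-b'\Big\}\subset C.
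\]
This space has dimension at most $aL$ over $\Fq$. By the Vandermonde determinant, any $b'$ rows of its elements can be prescribed freely in $V_b$. If $B\ne[K]$, then $|B|\le b'$, so $D_b+C_J\supset C\cap V_b^K$. If $B=[K]$, then $D_b=C\cap V_b^K$. Take $D=D_0+\sum_bD_b$.
\end{proof}

Let $\cP$ be the set of arrays in $C$ with at most $m+2$ nonzero rows, so that $|\cP|\lesssim q^{(m+1)L}$. The mask will have distribution $\mu\triangleq[D]*[\cP]$. By \eqref{eq:goal}, the error to be cancelled is $(\mu-[C])*\nu$.

\subsubsection*{Step 3: Two expansions}
For subspaces $E_1,\ldots,E_K$ of $A$, write $C(E)=C\cap(E_1\times\cdots\times E_K)$. Call a linear combination \emph{short} if it has $L^{O(1)}$ terms and its coefficients lie in $[-1,1]$ and are integer multiples of $(q|S|)^{-j}$ for an integer $j=O(1)$.

\begin{lemma}\label{lem:expand}
\begin{enumerate}
\item[(a)] The measure $\nu$ is a short combination of measures $\nabla_B*[C(E)]$ in which $E_k=A$ for all $k\notin B$, and $E_k=A$ for at least one $k$.
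\item[(b)] If $E_k=A$ for all $k\in J$, then $[C(E)]$ is a short combination of measures $\nabla_I*[C(E')]$ in which $I\subset J$, $E'_k=E_k$ for $k\notin J$, and $E'_k=\{0\}$ for all but at most one $k\in J\setminus I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_t\subset A$ consist of the vectors supported on the first $t$ coordinates. We call $A_0,\ldots,A_L$ the prefix spaces. Let $C_{H,t}$ consist of the arrays in $C$ supported on $H\times\{t\}$. If $C(E^+)=C(E^-)+C_{H,t}$, then
\begin{equation}\label{eq:step}
[C(E^+)]-[C(E^-)]=\E_{v\in C_{H,t}}(\delta_v-\delta_0)*[C(E^-)]
=\E_{v\in C_{H,t}}\sum_{\emptyset\ne I\subset H}\nabla_{I,v}*[C(E^-)].
\end{equation}

(a) Suppose that $E_k=A_t$ for $k\in J$ and that the other $E_k$ are prefix spaces contained in $A_t$. We claim that $[C(E)]$ is a short combination of measures $\nabla_I*[C(E')]$, where $I\subset J$, all $E'_k$ are prefix spaces, and $E'_k=A$ for $k\in J\setminus I$.

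We use induction on $|J|$, the case $J=\emptyset$ being trivial. For $i=t+1,\ldots,L$, enlarge all spaces indexed by $J$ together from $A_{i-1}$ to $A_i$. This adds $C_{J,i}$ to $C(E)$. Telescoping \eqref{eq:step} expresses $[C(E)]$ through the final measure, which has the required form, and $O(L)$ terms $\nabla_I*[C(E^-)]$ with $\emptyset\ne I\subset J$. The induction hypothesis applies to each $[C(E^-)]$, with $J\setminus I$ in place of $J$ and $i-1$ in place of $t$. The recursion has depth at most $K$, which proves the claim.

Now write $\nu=\E_{v\in S^K}\sum_I\nabla_{I,v}*[C(A_0,\ldots,A_0)]$ and apply the claim with $J=[K]\setminus I$ and $t=0$. If a resulting term has $B=[K]$, replace one of its largest prefix spaces by $A$. By the zero-sum condition, this does not change $C(E)$.

(b) We prove the statement whenever the $E_k$ with $k\in J$ are prefix spaces, again by induction on $|J|$. It is trivial for $|J|\le1$. Choose $k'\in J$ with the largest $E_{k'}$. Shrink the other spaces indexed by $J$ to $\{0\}$, one user and one coordinate at a time. When $E_k$ shrinks from $A_t$ to $A_{t-1}$, identity \eqref{eq:step} applies with $H=\{k,k'\}$, because $A_t\subset E_{k'}$. The final measure has the required form. In each of the $O(L)$ other terms, apply the induction hypothesis with $J\setminus I$.
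\end{proof}

\subsubsection*{Step 4: Treating one character at a time}
The \emph{mass} of a linear combination is the sum of the moduli of its coefficients.

\begin{lemma}\label{lem:isolate}
Let $|B|\ge m$, $d\in C$, $\lambda\in\Theta^L$, and
\begin{equation}\label{eq:h}
h(y)=\prod_{k\in B}\one(y_k\in O_k)\prod_{k\notin B}u_\lambda(y_k-d'_k),
\end{equation}
where $d'_k=d_k$ for all but at most two $k\notin B$. There is a kernel $\kappa$ with $\kappa u_\lambda=h$ and $\kappa u_{\lambda'}=0$ for all other $\lambda'\in\Theta^L$. It is a combination of $O\big((q^m|\Theta|)^L\big)$ cells on $B$ at points of $d+\cP$. Each coefficient is $|\Theta|^{-L}$ times a root of unity of order dividing $|\Gamma|$, so the mass is $O(q^{mL})$.
\end{lemma}

\begin{proof}
Choose $M\subset B$ with $|M|=m$. Let $\mathcal E$ be the set of $e\in C$ with $e_k=d'_k$ for $k\notin B$ and $e_k=d_k$ for $k\in B\setminus M$. Then $\mathcal E\subset d+\cP$ and $|\mathcal E|=q^{(m-1)L}$. By the choice of $m$, there is a set $\mathcal R\subset A^M$ that contains, for each $(f,\gamma)\in\Lambda^L$, exactly one $w_M$ with $\sum_{k\in M}(w_k,\phi(w_k))=(f,\gamma)$. Its size is $(q|\Theta|)^L$. Define
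\[
\kappa(y,w)=|\Theta|^{-L}\,\one(y-w\in\mathcal E)\,\one(w_M\in\mathcal R)\prod_{k\in B}\one(y_k\in O_k)\,\overline{u_\lambda(w_k)}.
\]
For fixed $y$, the condition $y-w\in\mathcal E$ fixes $f=\sum_{k\in M}w_k$ and all $w_k$ with $k\notin M$, and nothing else. As $w_M$ runs over the elements of $\mathcal R$ with this sum, $\gamma$ runs once over a coset of $\Gamma_0^L$. The sum of $\lambda'(\gamma)\overline{\lambda(\gamma)}$ over this coset is $|\Theta|^L\one(\lambda'=\lambda)$, where $\lambda(\gamma)=\prod_t\lambda_t(\gamma_t)$. This gives the stated action of $\kappa$. To obtain cells, split $\kappa$ according to $y-w$, $w_M$, and the $O(1)$ possible values of $(u_\lambda(w_k))_{k\in B}$.
\end{proof}

\subsubsection*{Step 5: Cancelling the error}
\begin{proof}[Proof of Proposition \ref{prop}]
By Lemma \ref{lem:expand}(a), the error $(\mu-[C])*\nu$ is a short combination of terms $\nabla_B*\sigma$, where
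\[
\sigma=[\cP]*\big([D+C(E)]-[C]\big)
\]
and $E_k=A$ for $k\in J\triangleq[K]\setminus B$. Fix one term, and note that $C_J\subset C(E)$. Call $\lambda\in\Theta^L$ \emph{light} for this term if $|B|\wt(\lambda)\le aL$, and \emph{heavy} otherwise. The function $u_\lambda$ depends on only $\wt(\lambda)$ columns, so Lemma \ref{lem:D}(i) gives
\begin{equation}\label{eq:light}
\sigma*u_\lambda=0\qquad\mbox{for every light }\lambda.
\end{equation}

\emph{Rewriting $\sigma$.} Suppose that heavy characters exist, so that $|B|>a\ge m$. Let $b$ be as in Lemma \ref{lem:D}(ii), and let $n=\lfloor aL/b\rfloor$. Since some $E_k$ equals $A$, replacing every $E_k$ by $E_k+V_b$ replaces $C(E)$ by $C(E)+(C\cap V_b^K)$. By Lemma \ref{lem:D}(ii), this does not change $\sigma$. So we may assume that every $E_k$ contains $V_b$. We have
\[
\sigma=\E_{d\in D}\,\E_{\pi\in\cP}\ \delta_{d+\pi}*\big([C(E)]-[C(A,\ldots,A)]\big).
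\]
Both subspaces contain $C_J$. We may therefore replace $d+\pi$ by an array $x\in C$ that agrees with $d$ on all rows in $J$ except at most one. Now apply Lemma \ref{lem:expand}(b) to both subspaces. It follows that $\sigma$ is an average over $(d,\pi)$ of short combinations of measures
\begin{equation}\label{eq:piece}
\nabla_I*\tau,\qquad \tau=\delta_x*[C(E')],
\end{equation}
where $I\subset J$, $E'_k\supset V_b$ for $k\in B$, and $E'_k=\{0\}$ for all but at most one $k\notin B'\triangleq B\cup I$.

\emph{Heavy characters.} Fix such a measure $\tau$ and a heavy $\lambda$. Expanding the zero-sum condition in characters gives
\begin{equation}\label{eq:product}
(\tau*u_\lambda)(y)=\frac{|E'_1+\cdots+E'_K|}{q^L}\sum_{\zeta\in A}\prod_k\psi_k(y_k),\qquad
\psi_k(y_k)=\E_{e\in E'_k}\chi(\zeta\cdot e)\,u_\lambda(y_k-x_k-e).
\end{equation}
Since $\wt(\lambda)>aL/|B|\ge n$, Lemma \ref{lem:V} gives $|\psi_k|\le\eta_k\triangleq\beta^{n/4}$ for $k\in B$. For $k\in I$ we use the trivial bound $\eta_k\triangleq1$.

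Next we write $\psi_k$, for $k\in B'$, with few indicator functions. Let $\omega$ be a primitive root of unity of order $p|\Gamma|$. The values of $|E'_k|\psi_k$ lie in $\mathbb Z[\omega]$. An automorphism $\omega\mapsto\omega^j$ replaces $(\lambda,\zeta)$ by $(\lambda^j,j\zeta)$, and $\wt(\lambda^j)=\wt(\lambda)$. So all conjugates of these values have modulus at most $|E'_k|\eta_k$. Their integer coordinates in the power basis of $\mathbb Z[\omega]$ are therefore $O(|E'_k|\eta_k)$. Write the positive and negative parts of the coordinates in binary. This expresses $\psi_k$ as a combination of $O(L)$ indicator functions with mass $O(\eta_k)$, in which every coefficient is a rational multiple of a power of $\omega$.

For $k\notin B'$ we have $\psi_k(y_k)=u_\lambda(y_k-x_k)$, with at most one exception. We expand the exceptional factor as an average of at most $q^L$ terms. Altogether, $\tau*u_\lambda$ is a combination of $\lesssim q^{2L}$ functions of the form \eqref{eq:h}, with $B'$ in place of $B$. Since $|B|>b/2$, the mass is
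\[
O\big(q^L\beta^{n|B|/4}\big)=O\big(q^L\beta^{aL/8}\big).
\]
Apply Lemma \ref{lem:isolate} to each of these functions. We get a combination $\kappa_{\tau,\lambda}$ of cells on $B'$ at points of $d+\cP$, with mass $O\big((q^{m+1}\beta^{a/8})^L\big)$, such that
\begin{equation}\label{eq:match}
\kappa_{\tau,\lambda}\,u_{\alpha,\lambda'}=\one(\lambda'=\lambda)\ \tau*u_{\alpha,\lambda}\qquad\mbox{for all }\lambda'\in\Theta^L
\end{equation}
when $\alpha=0$. Every kernel $\kappa$ supported on $y-w\in C$ satisfies $(\kappa u_{\alpha,\lambda'})(y)=\chi(\alpha\cdot\Sigma y)(\kappa u_{\lambda'})(y)$. Hence \eqref{eq:match} holds for all $\alpha$, and \eqref{eq:light} holds for all $u_{\alpha,\lambda}$ with $\lambda$ light.

\emph{The correction.} In the expansion of $(\mu-[C])*\nu$, drop the terms that have no heavy characters. In the other terms, replace each $\tau$ by $\sum_{\lambda\text{ heavy}}\kappa_{\tau,\lambda}$. Call the result $\kappa$. Each cell on $B'$ is convolved with $\nabla_B*\nabla_I=\nabla_{B'}$, so $\kappa=\sum_ic_i\kappa_i$ is a combination of atoms. By \eqref{eq:light} and \eqref{eq:match},
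\begin{equation}\label{eq:cancel}
\kappa u=(\mu-[C])*\nu*u\qquad\mbox{for every function $u$ of $(F,G)$.}
\end{equation}
Replace each $c_i\in\mathbb Q(\omega)$ by the average of its conjugates. The new coefficient is rational. Its modulus is no larger, because all conjugates of $c_i$ have the same modulus. Identity \eqref{eq:cancel} is preserved: it suffices to check it for indicator functions $u$, for which the right side and all $\kappa_iu$ are rational.

Each atom was built for some $d\in D$ and lies at $d+\pi'$ for some $\pi'\in\cP$. We assign it to the pair $(d,\pi')$. Summing over the at most $|\Theta|^L$ heavy characters, the atoms built for one $d$ have total mass
\[
\lesssim|D|^{-1}\big(|\Theta|\,q^{m+1}\beta^{a/8}\big)^L.
\]
By \eqref{eq:a}, this is at most $\varepsilon/(|D||\cP|)$ for large $L$. Define $P=\mu*\nu-\kappa$. With $i$ ranging over the atoms assigned to $(d,\pi')$,
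\begin{equation}\label{eq:mixture}
P=\sum_{d,\pi'}\bigg[\Big(\frac1{|D||\cP|}-\sum_i\frac{|c_i|}{\varepsilon}\Big)\,\delta_{d+\pi'}*\nu
+\sum_i\frac{|c_i|}{\varepsilon}\Big(\delta_{d+\pi'}*\nu-\mathrm{sgn}(c_i)\,\varepsilon\kappa_i\Big)\bigg].
\end{equation}
The weights are nonnegative and add up to $1$. By Lemma \ref{lem:atom}, $P$ is the transition kernel of a random rule. By \eqref{eq:cancel}, it satisfies \eqref{eq:goal}, so the rule is exact.

Each term of \eqref{eq:mixture} uses at most $1/\varepsilon=L^{O(1)}$ rules. Counting the choices of $(d,\pi)$, of $\lambda$, of the function \eqref{eq:h}, and of the cell, the number of terms is
\[
\lesssim|D||\cP|\cdot|\Theta|^L\cdot q^{2L}\cdot(q^m|\Theta|)^L\lesssim q^{R_0L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Split the users into at most $|\Gamma|^q$ classes with equal $\phi_k$. Apply Proposition \ref{prop} independently to each class. A class with one user simply uses its ideal output, which costs $O(\log L)$ key symbols. Then add an independent uniform zero-sum array supported on one representative of each class, which costs at most $|\Gamma|^qL$ key symbols.

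The triple $(Y,F,G)$ is a function of this array and of the corresponding triples of the classes. Its distribution is therefore unchanged if every class uses its ideal output, in which case the total mask is uniform on $C$. So the combined rule is exact, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\begin{remark}
Apart from terms that are $o(L)$, the key size depends on $K$ only through Lemma \ref{lem:D}(ii), which spends $aL$ symbols for each dyadic range of $|B|$. This is the source of the factor $\log K$.
\end{remark}

\subsection{The Sum of Squares}
We now prove the upper bounds on $R^*$ and $\Runi$ in Theorem \ref{thm:squares}. Let $q$ be odd and $\phi(x)=x^2$. The four elements $x,\ -x,\ f/2+y,\ f/2-y$ have sum $f$ and sum of squares $2x^2+2y^2+f^2/2$. Every element of $\Fq$ is a sum of two squares, so $\Lambda=\Fq^2$, $|\Theta|=q$, and we may take $m=4$.

Let $\mathfrak g=\sum_x\chi(x^2)$ be the quadratic Gauss sum. We use the standard facts that $\mathfrak g^2=\pm q$ and that, for $\theta\in\Fq\setminus\{0\}$,
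\begin{equation}\label{eq:gauss}
\E_{x\in\Fq}\,\chi(\theta x^2+\alpha x)=\pm\,\mathfrak g^{-1}\chi\big(-\alpha^2/(4\theta)\big).
\end{equation}
Thus $\beta=q^{-1/2}$. Condition \eqref{eq:a} reads $q^{11-a/16}<1$, and $a=177$ gives $R^*\le R_0=\Delta_K$.

For a uniform key, we replace the binary expansion of $\psi_k$ in Step 5 by one with smaller denominators. In \eqref{eq:product}, $\psi_k(y_k)$ is now the mean of $\chi$ applied to a quadratic polynomial on $E'_k$. The quadratic part does not depend on $y_k$; let $r_k\le L$ be its rank. Diagonalizing it and using \eqref{eq:gauss}, every nonzero value of $\psi_k$ is $\pm\mathfrak g^{-r_k}$ times a $p$-th root of unity. So $\psi_k$ is a combination of the indicators of at most $2p$ level sets, with mass $O(\eta_k)$. All conjugates of each coefficient again have equal modulus, and the rest of Step 5 applies unchanged.

The number $q^{\lceil KL/2\rceil}\prod_{k\in B'}\mathfrak g^{-r_k}$ is an algebraic integer. The other denominators in the $c_i$ are as follows:
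\begin{itemize}
\item $|D||\cP|$, from the average over $(d,\pi)$;
\item a divisor of $q^{2L}$, from the prefactor and the exceptional factor in \eqref{eq:product};
\item $|\Theta|^L=q^L$, from Lemma \ref{lem:isolate};
\item a common integer of size $L^{O(1)}$, from the short combinations and the average over conjugates.
\end{itemize}
By \eqref{eq:mixture} and Lemma \ref{lem:atom}, the probability of each rule is an integer combination of the $c_i$ and $\varepsilon/(|D||\cP|)$. These probabilities thus have a common denominator $\lesssim|D|\,q^{8L+KL/2}\lesssim q^{(K/2+\Delta_K)L}$. The random rule is then a function of a uniform variable with that many values, and Lemma \ref{lem:reduce} gives $\Runi\le K/2+\Delta_K$.

\section{Converse Proof}\label{sec:con}
We begin with two lemmas that hold for every scheme. Only key values of positive probability are considered. For $B\subset[K]$, write $X_B=(X_k)_{k\in B}$ and $W_B=(W_k)_{k\in B}$.

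\begin{lemma}\label{lem:basic}
For each key value, every encoder $W_k\mapsto X_k$ is injective. For each $B\ne[K]$, the pair $(F,G)$ is independent of $X_B$.
\end{lemma}

\begin{proof}
If two inputs of one user gave the same message, then fixing the other inputs would give two different sums with the same messages. For the second claim, take $k\notin B$. The input $W_k$ is uniform and independent of $Z$ and the other inputs, so $I(F;X_B)=0$. Security gives $I(G;X_B|F)=0$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $B\ne[K]$, and let $w$ be uniform on $\Fq^K$. Suppose that some complex function $\psi$ satisfies
\[
\E\big[\psi\big(\textstyle\sum_kw_k,\,g(w)\big)\,\big|\,w_B\big]=\one(w_B=0).
\]
Then every key value has probability at most $q^{-|B|L}$. In particular, $R^*\ge|B|$.
\end{lemma}

\begin{proof}
Let $\Psi=\prod_t\psi(F_t,G_t)$. Then $\E[\Psi|W_B,Z]=\one(W_B=0)$, and $X_B$ is a function of $(W_B,Z)$. By Lemma \ref{lem:basic},
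\[
\Pr(W_B=0\,|\,X_B=x)=\E[\Psi\,|\,X_B=x]=\E\Psi=q^{-|B|L}.
\]
Injectivity gives $\Pr(X_B=x)\le q^{-|B|L}$. Let $x$ be the value produced by $W_B=0$ and $Z=z$. Then
\[
\Pr(Z=z)\,q^{-|B|L}\le\Pr(W_B=0,X_B=x)\le q^{-2|B|L}.\qedhere
\]
\end{proof}

\subsection{Unrestricted Schemes}
For Theorem \ref{thm:nonsep}, apply Lemma \ref{lem:point} with $\psi(f,\gamma)=\chi(\gamma)$. Take $B=\{2i-1:i\le K/2\}$ for the first function and $B=[K-1]$ for the second. In both cases $g$ vanishes if $w_B=0$ and is conditionally uniform otherwise, as the lemma requires. The upper bound $K-1$ is that of secure summation.

For the bound $R^*\ge2$ in Theorem \ref{thm:squares}, take $B=\{1,2\}$, and put $s=w_1+w_2$ and $r=w_1^2+w_2^2$. Choose $r_0$ such that $r_0/2$ is a nonsquare. If $s=0$, then $r=2w_1^2\ne r_0$. Therefore
\[
\one(w_B=0)=\one(s=0)\big(\one(r=0)-\one(r=r_0)\big).
\]
As a function on $\Fq^2$, the right side sums to zero over $r$ for each $s$. So it is a combination of characters $\chi(\alpha s+\theta r)$ with $\theta\ne0$. By \eqref{eq:gauss}, each such character is a constant multiple of $\E[\chi(\alpha\sum_kw_k+\theta g(w))\,|\,w_B]$. Lemma \ref{lem:point} applies.

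\subsection{Messages of Length $L$}
From now on, let $g(w)=\sum_k\phi(w_k)$ with $\phi$ not affine. Characters separate points, so $\Gamma$ has a character $\theta$ for which $\theta\circ\phi$ is not a constant multiple of a character of $\Fq$. Equivalently, $\theta\circ\phi$ has at least two nonzero Fourier coefficients. For the sum of squares, take $\theta=\chi$.

Suppose $L_X=L$. By Lemma \ref{lem:basic}, the encoder of User $k$ under key $z$ is a bijection of $A$; let $f_{k,z}$ be its inverse. Every message tuple occurs under every key. Fixing a key value $z_0$, correctness gives
\[
\sum_k\big(f_{k,z_0}(x_k)-f_{k,z}(x_k)\big)=0\qquad\mbox{for all }x_1,\ldots,x_K.
\]
Each summand is therefore a constant $N_k(z)$, and $N(z)\in C$. After relabeling the messages by the maps $f_{k,z_0}$, we have $X=W+N$ with $N=N(Z)$. In particular, $X$ is independent of $N$.

Let $u(w)=\prod_{k,t}\theta(\phi(w_{k,t}))$, which is a function of $G$, and let $U$ be uniform on $C$. By security,
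\[
\E\,u(x-N)=\E[u(W)|X=x]=\E[u(W)|F=\Sigma x]=\E\,u(x-U)\qquad\mbox{for all }x.
\]
Taking Fourier transforms, $\E\chi(\xi\cdot N)=0$ for every array $\xi$ in the Fourier support of $u$ whose rows are not all equal. For the sum of squares, this support is all of $A^K$ by \eqref{eq:gauss}. So $N$ is uniform on $C$, and $\Rlen=K-1$.

In general, let $\xi_0$ and $\xi_0+\xi_1$ be two distinct points in the Fourier support of $\theta\circ\phi$. Let $\Omega=[K-1]\times[L]$. For a nonempty $I\subset\Omega$, take the array with entries $\xi_0+\xi_1$ on $I$ and $\xi_0$ elsewhere. Since $N\in C$, we get $\E\chi(\xi_1\sum_{i\in I}N_i)=0$. Hence
\[
\E\prod_{i\in\Omega}\Big(1-\chi\big(\xi_1(N_i-v_i)\big)\Big)=1\qquad\mbox{for every }v\in\Fq^\Omega.
\]
So for every $v$, some value of $N$ makes the product nonzero. A given value of $N$ does this for a fraction $(1-1/p)^{|\Omega|}$ of all $v$. Thus $Z$ takes at least $(p/(p-1))^{(K-1)L}$ values, which is the first bound of Theorem \ref{thm:restricted}.

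\subsection{Uniform Keys}
With the same $\theta$, choose $\alpha$ such that $\eta\triangleq\E_{x\in\Fq}\theta(\phi(x))\chi(\alpha x)\ne0$. The number $\eta$ is an average of roots of unity that are not all equal, and so is each of its conjugates. Hence all conjugates of $\eta$ have modulus at most some $\beta_0<1$. For the sum of squares, $\beta_0=q^{-1/2}$ by \eqref{eq:gauss}.

Let $u(w_k)=\prod_t\theta(\phi(w_{k,t}))\chi(\alpha w_{k,t})$ and $B=[K-1]$. The product $\prod_{k\in[K]}u(W_k)$ is a function of $(F,G)$. By Lemma \ref{lem:basic}, its conditional mean given $X_B=x$ is $\eta^{KL}$. Since $W_K$ is independent of $(W_B,X_B)$,
\[
\E\Big[\prod_{k\in B}u(W_k)\ \Big|\ X_B=x\Big]=\eta^{(K-1)L}.
\]
Suppose $Z$ is uniform on its support. Given $X_B=x$, the pair $(Z,W_B)$ is uniform on some number $n_x$ of values, and $n_x\le q^{L_{Z_\Sigma}}$ by injectivity. So $n_x\eta^{(K-1)L}$ is a nonzero sum of roots of unity. The product of its conjugates is a nonzero integer, so one of them has modulus at least $1$. Therefore
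\[
q^{L_{Z_\Sigma}}\ge n_x\ge\beta_0^{-(K-1)L}.
\]
This is the second bound of Theorem \ref{thm:restricted}, with $c'=\log_q(1/\beta_0)$. For the sum of squares $c'=1/2$, which completes the proof of Theorem \ref{thm:squares}.

\section{Discussion}\label{sec:dis}
The unrestricted rate for the sum of squares remains open: we have shown $2\le R^*=O(\log K)$, but not whether $R^*$ is bounded in $K$. The constants are not optimized, and $\Delta_K$ improves on $K-1$ only for a few thousand users or more. The construction is an existence proof for long inputs, and it relies on the inputs being uniform and on an exactly prescribed key distribution. The converses rely on the leakage being exactly zero.

Later work on the model of \cite{YS} has studied individual key rates \cite{HU} and networks \cite{XCG}, with linear protected functions in both cases. Other relaxations of secure summation protect subsets of the inputs \cite{LZS} or allow a bounded amount of leakage \cite{CKY}. Hiding general functions has been considered for a single encoder \cite{Calmon} and for interactive secure computation \cite{KP}.

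Three ingredients of the construction have precedents. Recovering a sparse sum from syndromes goes back to K\"orner and Marton \cite{KM}. Treating sets separately by dyadic size appears in the small-bias spaces of Naor and Naor \cite{NN}. Lemma \ref{lem:atom} is an explicit instance of the fact that non-signaling correlations are signed mixtures of local deterministic strategies \cite{AS}. It would be interesting to know which other protected functions, and which linear desired functions besides the sum, admit an exact cancellation of the kind used here.

\end{document}
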